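# Off-Policy Evaluation under Intent Shift without Learning the Intents

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation predicts the reward of a new contextual bandit policy from logged data. In the intent-shift model, the population also changes, through the frequencies of $K$ hidden intents. The existing estimator for this model needs pretrained classifiers of the intent. We remove this requirement and determine the optimal error.

For $d$-dimensional contexts with well-conditioned intent means of scale $\Delta$, let $D=d/\Delta^4$. For every target policy, the minimax mean squared error from $n$ source and $n$ target samples has order
$$\min\{1,\ n^{-1}(1+D/n)^{2K-2}\}.$$
Evaluation therefore becomes possible at $n\asymp D^{1-1/(2K-1)}$, although no useful intent classifier can be trained until $n\asymp D$. The rate holds for Gaussian mixtures and for a nonparametric two-view model.

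The lower bound follows from a classification of testing problems between randomly embedded labelled Gaussian mixtures. The sample complexity is $D^{1-1/\ell}$, where $\ell$ is the size of the smallest tree on which the two mixtures disagree.

## 1. Introduction

Recommendation and search systems are commonly modelled as contextual bandits, in which an agent sees a context, takes an action and receives a reward. Trying out a policy can be costly, so its value is first estimated from the logs of an older one. By the time the new policy is deployed, however, the users may have changed.

Anonymous (n.d.) proposed to describe this change by a hidden categorical intent, with the aim of escaping the dimension of the context. Their spectral estimator relies on three pretrained, conditionally independent *mappers* from contexts to intents. Its bias bound contains the mappers' error rate, which does not decrease with more data. They close by asking for a method in which the intent is truly latent.

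The natural plan is to learn the intents and then reweight. We show that this plan needs polynomially more data than evaluation does.

- We give an estimator that uses no mappers and no intent labels, and allows the policy to depend arbitrarily on the context (Theorem 3.6).
- We identify the information in a sublinear sample from a labelled Gaussian mixture. It consists of moments indexed by trees (Theorem 4.2).
- We deduce that the estimator is minimax optimal jointly in $n$, $d$ and $\Delta$, with no logarithmic gap (Theorem 4.3). It is consistent at sample sizes where even supervised classification of intents is no better than guessing (Proposition 4.4).

### 1.1. Related Work

**Off-policy evaluation.** Wang et al. (2017) give minimax bounds without distribution shift. The closest predecessors of our estimator are Kong & Valiant (2018) and Kong et al. (2020). They estimate explained variance and optimal policy values in linear models from sublinear samples. Our path statistics descend from theirs and from the higher-order U-statistics of Robins et al. (2008). With unknown covariance, polynomial approximation gives those works a dimension exponent that tends to one as the error tends to zero. Here the exponent depends only on $K$, and we find it exactly.

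**Domain adaptation.** Label shift (Lipton et al., 2018) assumes that the shifting variable is observed in the source. Latent shift has been studied through proxies and concepts (Alabdulmohsin et al., 2023; Tsai et al., 2024; Rahiminasab et al., 2026), following Miao et al. (2018). Saha et al. (2026) handle a categorical confounder by learning a mixture. These methods first estimate a latent model or a bridge function. We estimate neither.

**Spectral methods and mixtures.** Anandkumar et al. (2012) learn multi-view mixtures. Doss et al. (2023) show that consistent estimation of a bounded Gaussian mixture needs $n\gg d$. The scale $d/\Delta^4$ is familiar from clustering (Ndaoud, 2022). We borrow moment fitting, moment matching and a Hermite bound from Wu & Yang (2020).

**Channel comparison.** Our lower bound uses the less-noisy order (Makur & Polyanskiy, 2018). Polyanskiy & Wu (2020) used this order to replace noisy observations by erasures. Erasures reveal too much for our purpose, so we compare with a Poisson number of coin flips. Trees are also known to govern constant-degree polynomial estimators in spiked matrices (Montanari & Wein, 2022). Theorem 4.2 applies to all tests.

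## 2. Setting and notation

Each round draws an intent $h\in[K]$, a context $x\sim\Pr[\cdot|h]$, an action $a\sim\mu(\cdot|x)$ and a reward $r\in[0,1]$ with $\mathbb E[r|h,x,a]=r^*(h,a)$. The intent is never observed. Norms and inner products of matrices are Frobenius.

### 2.1. Off-policy evaluation under distribution shift

The intent has law $p_{\mathcal S}$ in the source and $p_{\mathcal T}$ in the target. The conditional laws of contexts and rewards are shared.

**Problem.** The policies $\mu$ and $\pi$ are known. From $n$ independent source triples $(x,a,r)$ and $n$ independent target contexts, estimate
$$V(\pi)=\sum_h p_{\mathcal T}(h)\sum_a \mathbb E[\pi(a|x)\mid h]\,r^*(h,a).$$

We assume $\mu(a|x)\ge\mu_{\min}>0$ and $p_{\mathcal S}(h)\ge p_{\min}$, where $0<p_{\min}<1/K$. The law $p_{\mathcal T}$ is unrestricted. Fix $K\ge2$ and a condition number $\kappa>1$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $K,\kappa,p_{\min},\mu_{\min}$.

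### 2.2. Intent-shift model without mappers

We consider two context models, each with a known scale $\Delta\ge1$. We call $D=d/\Delta^4$ the *effective dimension*.

**Assumption 2.1** (Gaussian contexts). *We have $x|h\sim N(m_h,I_d)$. The unknown matrix $[m_1,\dots,m_K]$ has its $K$ singular values in $[\Delta,\kappa\Delta]$.*

**Assumption 2.2** (Two views). *We have $x=(x^1,x^2)$, where $x^1,x^2\in\mathbb R^d$ are independent given $h$. For $g=1,2$, $\operatorname{Cov}(x^g|h)\preceq2I$, and the matrix $C_g$ with columns $\mathbb E[x^g|h]$ has its $K$ singular values in $[\Delta,\kappa\Delta]$. The conditional laws are otherwise arbitrary and unknown.*

The first model reduces to the second by Gaussian data splitting (see Leiner et al., 2023). Draw $\zeta\sim N(0,I_d)$, set $x^1=x+\zeta$ and $x^2=x-\zeta$, and apply the policies to $(x^1+x^2)/2$.

Unlike Anonymous (n.d.), we allow intents to have overlapping supports. However, our independence assumption concerns the whole context, while theirs concerns only the mapper outputs. Neither model contains the other.

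## 3. Our Approach

We work under Assumption 2.2. Let $N=\lfloor n/(8K)\rfloor$. We may suppose $N\ge2$, since otherwise any answer in $[0,1]$ attains the claimed rate. Take a target fold $T$ and disjoint source folds $S,F_1,\dots,F_{4K-1},F'_1,\dots,F'_{4K-2}$, all of size $N$.

### 3.1. Matching Estimator for the Intent-shift Model

Suppose a target sample and a source sample share their intent. The first view of one and the second view of the other then form a valid context for that intent.

For each $t\in S$, set $J_t=a_t$ with probability $\mu_{\min}r_t/\mu(a_t|x_t)$, and set $J_t=\bot$ otherwise. With $\pi(\bot|\cdot)=0$, define for $s\in T$ and $t\in S$
$$P_{st}=\frac{\pi(J_t\mid x_s^1,x_t^2)}{N\mu_{\min}},\qquad \Theta=\frac1N\sum_{s,t}P_{st}\frac{\mathbf 1[h_s=h_t]}{p_{\mathcal S}(h_s)}.$$

**Lemma 3.1** (Matching). *We have $\|P\|\le1/\mu_{\min}$ and $\mathbb E(\Theta-V(\pi))^2\lesssim1/N$.*

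The matrix $P$ is observed. It remains to estimate $\Theta$ without knowing which pairs match.

### 3.2. Spectral-based Estimator for the Matched Sum

**Path matrices.** Put
$$\lambda=(1+D/N)^{-1/2},\qquad \varphi(x,x')=1+\lambda\langle x,x'\rangle/\Delta^2.$$
For folds $F,F'$, let $\Phi^g_{F,F'}$ have entries $\varphi(x_s^g,x_t^g)/N$. For $0\le k<2K$, form the following products, in which the views alternate:
$$\begin{aligned}
\widehat M_k&=\operatorname{off}\big(\Phi^2_{T,F_1}\Phi^1_{F_1,F_2}\cdots\Phi^2_{F_{2k},T}\big),\\
\widehat W_k&=\operatorname{off}\big(\Phi^1_{S,F'_1}\Phi^2_{F'_1,F'_2}\cdots\Phi^1_{F'_{2k},S}\big),\\
\widehat Z_k&=\Phi^2_{T,F_1}\Phi^1_{F_1,F_2}\cdots\Phi^1_{F_{2k+1},S}.
\end{aligned}$$
Here $\operatorname{off}$ sets the diagonal to zero. For $k=0$ the three products are $\Phi^2_{T,T}$, $\Phi^1_{S,S}$ and $\Phi^2_{T,F_1}\Phi^1_{F_1,S}$.

Let $\mathcal E$ be the $\sigma$-field generated by the intents of $T$ and $S$, the first views of $T$, the second views of $S$, and the $J_t$.

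**Lemma 3.2** (Common spectrum). *Let $\omega=2^{-K}(\lambda p_{\min})^{2K-2}$. There are numbers $u_1,\dots,u_K>0$ with $\prod_j\frac{u_j}{1+u_j}\ge\omega$, and $\mathcal E$-measurable vectors $\alpha_j,\beta_j\in\mathbb R^N$, such that*
$$\Theta=\sum_j u_j^{-1/2}\alpha_j^\top P\beta_j .$$
*Define*
$$M_k=\sum_ju_j^k\alpha_j\alpha_j^\top,\qquad W_k=\sum_ju_j^k\beta_j\beta_j^\top,\qquad Z_k=\sum_ju_j^{k+1/2}\alpha_j\beta_j^\top .$$
*Then, for $Y\in\{M,W,Z\}$ and every $\mathcal E$-measurable matrix $H$,*
$$\mathbb E\big[\langle\widehat Y_k-Y_k,H\rangle^2\mid\mathcal E\big]\lesssim\|H\|^2/N.\tag{1}$$

**Extrapolation.** We observe nonnegative powers of the $u_j$ and need a negative power. Individual $u_j$ may be impossible to estimate, so we fit the three sequences jointly.

**Definition 3.3.** *A fit is a list $(u_j,\theta_j,A_j,B_j)_{j\le K}$, with $u_j>0$, $\theta_j\in\mathbb R$ and $A_j,B_j$ in a Euclidean space, such that*
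$$\langle A_j,B_j\rangle=u_j\theta_j^2,\qquad \prod_j\frac{u_j}{1+u_j}\ge\omega .$$
*Its value is $\sum_j\theta_j$. Its moments are*
$$\mathbf a_k=\sum_ju_j^kA_j,\qquad \mathbf b_k=\sum_ju_j^kB_j,\qquad c_k=\sum_ju_j^{k+1}\theta_j.$$

**Lemma 3.4** (Stability). *If all moments with $k<2K$ of two fits differ by at most $\delta$ in norm, then their values differ by at most $2\sqrt K\,\delta/\omega$.*

**Observed moments.** Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{P\widehat W_kP^\top:k<2K\}$. In the space of pairs of $N\times N$ matrices, set
$$\widehat{\mathbf a}_k=(\Pi\widehat M_k,\ P^\top\widehat M_kP),\qquad \widehat{\mathbf b}_k=(P\widehat W_kP^\top,\ 0),\qquad \widehat c_k=\langle P,\widehat Z_k\rangle.\tag{2}$$
The *misfit* of a fit is the largest distance between one of its moments and the corresponding quantity in (2).

**Lemma 3.5** (A good fit exists). *There is a random fit with value $\Theta$ whose misfit $\delta_*$ satisfies $\mathbb E\delta_*^2\lesssim1/N$.*

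---

**Procedure 1** Spectral Matching Estimator

**Input:** source triples, target contexts, $\mu$, $\pi$

**Output:** $\widehat V$

1. Compute $P$, the path matrices and the statistics (2).
2. Choose a fit whose misfit is within $N^{-1/2}$ of the infimum.
3. Return its value, clipped to $[0,1]$.

---

Step 1 consists of matrix products. Step 2 involves only the inner products among $6K$ vectors. It is therefore a semialgebraic problem in $O(K^2)$ variables, whatever $n$ and $d$ are.

### 3.3. Finite Sample Analysis

**Theorem 3.6** (Mean squared error). *Under either assumption and for every $\pi$,*
$$\mathbb E(\widehat V-V(\pi))^2\lesssim\min\Big\{1,\ \frac1n\Big(1+\frac Dn\Big)^{2K-2}\Big\}.$$

The proofs for this section are in Appendix A.

**Remark.** *There is no persistent bias, and the ratios $p_{\mathcal T}(h)/p_{\mathcal S}(h)$ need not be distinct. For $n\ge D$ the rate is parametric.*

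## 4. Analyses and Guarantees

### 4.1. What a Sublinear Sample Reveals

A *profile* $\nu=(\nu_y)$ assigns to each of finitely many labels $y$ a distribution on the ball of radius $1/2$ in $\mathbb R^q$. These distributions need not have finite support. Given observed labels $y_1,\dots,y_n$, let $\mathbb P_\nu$ be the joint law of
$$x_i=\frac{\Delta}{\sqrt d}\,\Xi v_i+g_i,\qquad v_i\sim\nu_{y_i},\quad g_i\sim N(0,I_d).\tag{3}$$
The unobserved $d\times q$ matrix $\Xi$ has rows uniform on the unit sphere. The rows, the $v_i$ and the $g_i$ are all independent. For large $d$, the map $\sqrt{q/d}\,\Xi$ is nearly an isometry.

**Definition 4.1** (Tree moments). *The moment of a tree whose vertices $i$ carry labels $y_i$ is*
$$\mathbb E\prod_{\text{edges }ij}\langle v_i,v_j\rangle,\qquad v_i\sim\nu_{y_i}\text{ independently}.$$
*Let $\ell(\nu,\nu')\in\{2,3,\dots,\infty\}$ be the fewest vertices in a labelled tree whose moments under $\nu$ and $\nu'$ differ.*

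**Theorem 4.2** (Trees determine the sample complexity). *Let $\ell=\ell(\nu,\nu')$, and let $\delta$ be the largest Wasserstein-1 distance between $\nu_y$ and $\nu'_y$.*

*(a) There is an absolute constant $L$ such that, for all labels $y_1,\dots,y_n$ with $n\le D/L$,*
$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu'})\le L\delta^2\Big[n\Big(\frac{Ln}D\Big)^{\ell-1}+\frac nD\Big].$$
*The first term is absent when $\ell=\infty$.*

*(b) If $\ell<\infty$, there is $L'=L'(\nu,\nu')$ with the following property. If $d\ge L'$ and every label occurs at least $L'(1+D)^{1-1/\ell}$ times, then some test distinguishes $\mathbb P_\nu$ from $\mathbb P_{\nu'}$ with error at most $0.1$.*

The proof is in Appendix B.

**Remark.** *For two fixed profiles and balanced labels, the only possible sublinear sample complexities are $D^{1/2},D^{2/3},D^{3/4},\dots$.*

### 4.2. Minimax MSE Analysis

**Theorem 4.3** (Main result). *There is $d_0=d_0(K,\kappa)$ such that, for all $d\ge d_0$, $\Delta\ge1$, $n\ge1$, and all $\mu,\pi$ as in Section 2,*
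$$\inf_{\widehat V}\ \sup\ \mathbb E(\widehat V-V(\pi))^2\ \asymp\ \min\Big\{1,\ \frac1n\Big(1+\frac d{n\Delta^4}\Big)^{2K-2}\Big\}.$$
*The supremum may be taken over the environments of either Assumption 2.1 or Assumption 2.2.*

For sufficiently small $\epsilon$, the sample size needed for root mean squared error $\epsilon$ therefore has order
$$\epsilon^{-2}+\big(D^{2K-2}/\epsilon^2\big)^{1/(2K-1)}.$$

**Proposition 4.4** (Mappers cannot be learned). *Let $d\ge d_0$, and give a learner all $2n$ samples together with their intents. There is an environment satisfying Assumption 2.1, with uniform intent laws, in which it classifies a fresh context correctly with probability at most $1/K+O(\sqrt{n/D})$.*

Both proofs are in Appendix C.

**Remark.** *When $D^{1-1/(2K-1)}\ll n\ll D$, every policy can be evaluated consistently, yet in the worst case no trained mapper beats guessing.*

## 5. A Hard Case Analysis: Categorical Target Intent Distribution

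Anonymous (n.d.) observed their largest errors when the target concentrates on one intent. This case already attains the minimax rate, by the following construction.

Index the intents by real numbers: $z_0=0$ and distinct $z_1,\dots,z_{K-1}$ close to $1$. Let $p$ be uniform on these points. Let $Q_0,\dots,Q_{K-2}$ be the orthonormal polynomials for the measure with mass $z_h$ at each $z_h$, $h\ge1$. Set
$$v(z)=\tfrac14\big(1-z,\ zQ_0(z),\dots,zQ_{K-2}(z)\big)\in\mathbb R^K.$$

For small $\delta>0$, there is a $K$-point law $p'$ with $p'(0)=1/K+\delta$ that has the same moments as $p$ through degree $2K-3$ (Appendix C.1). Define two environments by
$$p_{\mathcal S}\in\{p,p'\},\qquad p_{\mathcal T}(0)=1,\qquad r\mid z\sim\mathrm{Bernoulli}\Big(\frac14+\frac{\mathbf 1[z=0]}{2K\,p_{\mathcal S}(0)}\Big).\tag{4}$$
Label each source sample by its reward, and give target samples a third label. The conditional laws of $v(z)$ given the label form two profiles $\nu$ and $\nu'$.

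**Lemma 5.1.** *These profiles satisfy $\ell(\nu,\nu')\ge2K-1$.*

The two policy values differ by order $\delta$, but no tree on fewer than $2K-1$ samples detects the difference.

**The rank condition matters.** Take instead $K=3$ and $v=z\in\{-\frac12,0,\frac12\}$. Use (4) with symmetric source laws having $p(0)=1/3$ and $p'(0)=1/3+\delta$. Every label-conditional mean is zero, so integrating out a leaf shows that $\ell=\infty$. Theorem 4.2(a) then forces $n\gtrsim D$ for small constant error. Pairwise separation of the means is thus not enough for sublinear evaluation.

## 6. Conclusion

We determined the minimax error of off-policy evaluation under a truly latent intent shift, for Gaussian and two-view contexts. Evaluation is polynomially cheaper than learning the intents, and its exponent is set by trees on $2K-1$ samples.

Our constants are not optimized in $K$, and we report no experiments. Unequal source and target sample sizes remain open, as do single-view contexts with unknown noise covariance.

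# Appendix

## A. Analysis of the Spectral Matching Estimator

### A.1. Proof for Lemma 3.1

The norm bound holds because each entry of $P$ is at most $1/(N\mu_{\min})$.

We have $\Pr[J_t=a\mid x_t,h_t]=\mu_{\min}r^*(h_t,a)$, so $J_t$ is independent of $x_t$ given $h_t$. Given $h_s=h_t=h$, the pair $(x_s^1,x_t^2)$ has the law of a context of intent $h$. That event has probability $p_{\mathcal T}(h)p_{\mathcal S}(h)$, so $\mathbb E\Theta=V(\pi)$.

Finally, $\Theta$ is an average of $N^2$ bounded terms, and terms with no common index are independent. Hence its variance is $O(1/N)$. $\square$

### A.2. Proof for Lemma 3.2

**Spectrum.** The mean of $\varphi$ on independent $g$-th views with intents $h,h'$ is the $(h,h')$ entry of
$$G_g=\mathbf 1\mathbf 1^\top+\lambda C_g^\top C_g/\Delta^2.$$
Let $\Lambda=\operatorname{diag}(p_{\mathcal S})$ and take a singular value decomposition
$$X=G_2^{1/2}\Lambda G_1^{1/2}=\sum_j\sqrt{u_j}\,f_j\tilde f_j^\top.$$
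Since $G_g\succeq\lambda I$, every $u_j$ is at least $(\lambda p_{\min})^2$. Since $G_g\succeq\mathbf 1\mathbf 1^\top$, we have $XX^\top\succeq G_2^{1/2}p_{\mathcal S}p_{\mathcal S}^\top G_2^{1/2}$, and so $\max_ju_j\ge p_{\mathcal S}^\top G_2p_{\mathcal S}\ge1$. These two facts give the product bound.

Define
$$\alpha_j(s)=N^{-1/2}(G_2^{1/2}f_j)_{h_s},\qquad \beta_j(t)=N^{-1/2}(G_1^{1/2}\tilde f_j)_{h_t}.$$
The identity $\Lambda^{-1}=G_2^{1/2}X^{-\top}G_1^{1/2}$ gives the formula for $\Theta$.

**Means.** Given $\mathcal E$, the second views of $T$ and the first views of $S$ are independent and keep their intent-conditional laws. Each interior sample supplies a different view to each of its two edges, so averaging over it inserts a factor $\Lambda$.

The conditional means of $N\widehat M_k$, $N\widehat W_k$ (off the diagonal) and $N\widehat Z_k$ are therefore the entries, at the endpoint intents, of
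$$G_2^{1/2}(XX^\top)^kG_2^{1/2},\qquad G_1^{1/2}(X^\top X)^kG_1^{1/2},\qquad G_2^{1/2}(XX^\top)^kXG_1^{1/2}.$$
These are the entries of $NM_k$, $NW_k$ and $NZ_k$. The omitted diagonals have norm $O(N^{-1/2})$, so the resulting bias is allowed by (1).

**Variances.** For independent views $x,x'$ with any fixed intents, Assumption 2.2 and $\lambda^2D\le N$ give
$$\mathbb E\varphi(x,x')^2\le2+2\lambda^2(\kappa^4+4\kappa^2+4D)\lesssim N,\qquad \mathbb E_x\big(\mathbb E_{x'}\varphi(x,x')\big)^2\lesssim1.\tag{5}$$

First consider a path with $m$ edges whose $m+1$ positions lie in disjoint folds. Then $\langle\widehat Y_k,H\rangle$ is $N^{-m}$ times a sum over index tuples. Each term is an entry of $H$ times $m$ kernel values.

Take two tuples that agree in exactly $i$ positions. If $i=0$, their terms are independent given $\mathcal E$. If $i\ge1$, condition also on all intents. The expected product of the two kernel products then factors over the $m$ edge positions. By (5), an edge contributes $O(N)$ if both its endpoints are shared and $O(1)$ otherwise. At most $i-1$ edges have both endpoints shared, so the covariance of the kernel products is $O(N^{i-1})$.

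Write $H_1,H_2$ for the entries of $H$ attached to the two tuples. By $2|H_1H_2|\le H_1^2+H_2^2$, the sum of $|H_1H_2|$ over such pairs is $O(N^{m+1-i}N^{m-1}\|H\|^2)$. Multiplying by $N^{i-1}N^{-2m}$ gives $O(\|H\|^2/N)$.

For $\widehat M_k$ and $\widehat W_k$, the two endpoints share a fold. Split that fold into two parts by fair coins. Then $\operatorname{off}(H)$ is four times the expectation of $H$ restricted to rows in the first part and columns in the second. The previous bound applies to each restriction, and Jensen's inequality completes the proof. $\square$

### A.3. Proof for Lemma 3.4

Negate $\theta_j,A_j,B_j$ in the second fit and concatenate the two lists. The resulting $2K$ entries still satisfy $\langle A_j,B_j\rangle=u_j\theta_j^2$. Their moments have norm at most $\delta$ for $k<2K$. We must bound $\vartheta=\sum_{j\le2K}\theta_j$.

Define
$$\mathbf a(z)=\sum_j\frac{A_j}{1-u_jz},\qquad \mathbf b(z)=\sum_j\frac{B_j}{1-u_jz},\qquad c(z)=\sum_j\frac{u_j\theta_j}{1-u_jz},$$
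and let $F(z)=\langle\mathbf a(z),\mathbf b(z)\rangle-zc(z)^2$. In the double sum for $F$, the diagonal terms simplify:
$$\frac{u_j\theta_j^2-zu_j^2\theta_j^2}{(1-u_jz)^2}=\frac{u_j\theta_j^2}{1-u_jz}.$$
Hence $F(z)\prod_j(1-u_jz)$ is a polynomial of degree at most $2K-1$, even if some $u_j$ coincide. As $z\to\infty$ we have $zF(z)\to-\vartheta^2$. So the coefficient of $z^{2K-1}$ in this polynomial is $-\vartheta^2\prod_ju_j$.

For $k<2K$, the $k$-th Taylor coefficient of $F$ at zero has absolute value at most $(2k+1)\delta^2\le4K\delta^2$. Computing the same coefficient by convolution gives
$$\vartheta^2\prod_ju_j\le4K\delta^2\prod_j(1+u_j).$$
Thus $\vartheta^2\le4K\delta^2/\omega^2$. $\square$

### A.4. Proof for Lemma 3.5

Let $\mathcal L=\operatorname{span}\{\alpha_j\alpha_j^\top\}$. Define the linear map $\mathsf A(M)=(\Pi M,P^\top MP)$, and let $\Gamma$ be the orthogonal projection onto $\mathsf A(\mathcal L)$. Define a second linear map
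$$\mathsf B(W)=(PWP^\top,0)+\Gamma(-PWP^\top,W).$$
For $M\in\mathcal L$,
$$\langle\mathsf A(M),(-PWP^\top,W)\rangle=\langle M-\Pi M,PWP^\top\rangle,\tag{6}$$
and therefore $\langle\mathsf A(M),\mathsf B(W)\rangle=\langle M,PWP^\top\rangle$.

Take the $u_j$ of Lemma 3.2 and set
$$\theta_j=u_j^{-1/2}\alpha_j^\top P\beta_j,\qquad A_j=\mathsf A(\alpha_j\alpha_j^\top),\qquad B_j=\mathsf B(\beta_j\beta_j^\top).$$
Then $\langle A_j,B_j\rangle=(\alpha_j^\top P\beta_j)^2=u_j\theta_j^2$. This is a fit with value $\Theta$ and moments $\mathsf A(M_k)$, $\mathsf B(W_k)$ and $\langle P,Z_k\rangle$.

Write $E=\widehat M_k-M_k$ and $E'=\widehat W_k-W_k$. The right side of (6) vanishes at $W=\widehat W_k$, so $\widehat{\mathbf b}_k=\mathsf B(\widehat W_k)$. The errors in the first two moments are thus $\mathsf A(E)$ and $\mathsf B(E')$. If $\Pi'$ is the projection onto $P^\top\mathcal LP$, then
$$\|\mathsf A(E)\|\le\|\Pi E\|+\|P^\top EP\|,\qquad \|\mathsf B(E')\|\le2\|PE'P^\top\|+\|\Pi'E'\|.$$

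Each term has mean square $O(1/N)$ by (1):

- Summing (1) over entries bounds the mean squares of $\|P^\top EP\|$ and $\|PE'P^\top\|$ by $O(\|P\|^4/N)$.
- The projection $\Pi'$ is $\mathcal E$-measurable and has rank at most $K$.
- The projection $\Pi$ has rank at most $2K$. It is independent of $E$ given $\mathcal E$, because the $\widehat M_k$ and the $\widehat W_k$ use disjoint folds.

Finally, (1) with $H=P$ controls $\widehat c_k$. $\square$

### A.5. Proof for Theorem 3.6

The chosen fit and the fit of Lemma 3.5 have moments within $2\delta_*+N^{-1/2}$ of each other. Clipping cannot increase the error. Lemmas 3.1, 3.4 and 3.5 give
$$\mathbb E(\widehat V-V(\pi))^2\lesssim\frac1{N\omega^2}\asymp\frac1n\Big(1+\frac Dn\Big)^{2K-2}.$$
The error is also at most one. $\square$

## B. Proof for Theorem 4.2

### B.1. Replacing Gaussian noise by sparse coin flips

For an input $\theta\in[-\frac12,\frac12]$, consider two channels.

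- Channel $\mathsf G$ outputs $\varepsilon\theta+N(0,1)$.
- Channel $\mathsf C$ draws $k\sim\mathrm{Poisson}(\rho)$ and outputs $k$ independent signs with mean $\theta$.

**Lemma B.1.** *Let $\rho=16\varepsilon^2\le1$. Take any two joint laws of a finite array of inputs. The KL divergence between the output laws is no larger when $\mathsf G$ is applied independently to each entry than when $\mathsf C$ is.*

*Proof.* Begin with one input, with laws $U$ and $U'$. Let $\bar\theta=\mathbb E_{U'}\theta$ and $d_k=(\mathbb E_U-\mathbb E_{U'})(\theta-\bar\theta)^k$.

Shift the Gaussian output by $-\varepsilon\bar\theta$. By Jensen's inequality, its density under $U'$ is at least $e^{-\varepsilon^2/2}$ times the standard normal density. Expanding the difference of the two densities in Hermite polynomials gives
$$\chi^2(U\mathsf G\|U'\mathsf G)\le e^{\varepsilon^2/2}\sum_{k\ge1}\frac{\varepsilon^{2k}d_k^2}{k!}.$$

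Given $k$ signs $\sigma_1,\dots,\sigma_k$, the statistic $\prod_i(\sigma_i-\bar\theta)$ is bounded by $(3/2)^k$ in absolute value. Its two means differ by $d_k$. By Cauchy–Schwarz,
$$\chi^2(U\mathsf C\|U'\mathsf C)\ge e^{-\rho}\sum_{k\ge1}\frac{(4\rho/9)^kd_k^2}{k!}.$$
This series dominates the previous one term by term, since $64/9>e^{1+1/32}$.

The comparison holds for all $U,U'$. It therefore passes to KL through the identity
$$\mathrm{KL}(R\|R')=\int_0^1\chi^2\big(R\,\|\,(1-t)R+tR'\big)\frac{dt}t,$$
which follows by differentiating $\mathrm{KL}(R\|(1-t)R+tR')$ in $t$.

For an array, replace the channels one at a time. By the chain rule, the total divergence is the divergence of all the other outputs plus the expected conditional divergence of the output being replaced. The first part is unchanged. For the second, apply the one-input comparison to the two conditional laws of that input. $\square$

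### B.2. Proof of part (a)

Let $\xi_j$ be row $j$ of $\Xi$. Apply Lemma B.1 to the inputs $\theta_{ij}=\langle\xi_j,v_i\rangle$, with $\varepsilon=\Delta/\sqrt d$. Here $\rho=16\Delta^2/d\le16/D\le1$.

The new observation is a bipartite multigraph between samples and coordinates. It has independent $\mathrm{Poisson}(\rho)$ multiplicities and a sign on each edge. The unsigned graph is independent of all inputs.

Discard isolated coordinates. A coordinate of degree one yields an independent fair sign, because $\mathbb E\xi_j=0$, so discard these too. Given the graph, the remaining components are independent and their divergences add.

**Small trees contribute nothing.** The probability of a sign pattern on a component is
$$\mathbb E\prod_{\text{edges }ij}\frac{1+\sigma_{ij}\langle\xi_j,v_i\rangle}2.\tag{7}$$
Expand the product and integrate over each $\xi_j$. By rotation invariance, $\mathbb E_\xi\prod_{i\in I}\langle\xi,v_i\rangle$ is zero for odd $|I|$. For even $|I|$, it is a constant times the sum, over pairings of $I$, of the products of paired inner products.

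If the component is a tree, the pairs form a forest on its samples. So (7) is a fixed polynomial in tree moments. When the component has fewer than $\ell$ samples, these moments agree and its divergence is zero.

**A bound for every component.** Suppose the component has $m$ edges. Each probability (7) is at least $4^{-m}$. Coupling each $v_i$ optimally shows that it changes by at most $m\delta$ between the two profiles. Hence
$$\mathrm{KL}\le\chi^2\le2^m4^mm^2\delta^2\le32^m\delta^2.$$

**Counting components.** Fix a set of $s$ samples. For a component on this set, let
$$b=\sum_{\text{coordinates}}(\text{degree}-1).$$
Connectedness gives $b\ge s-1$, with equality exactly for trees.

A specified multigraph with multiplicities $k_{ij}$ is a component with probability at most $\prod\rho^{k_{ij}}/k_{ij}!$. The expected total weight $32^m$ of components on this set with a given $b$ is therefore at most the coefficient of $t^b$ in
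$$\Big(1+\sum_{k\ge2}\frac{(32s\rho)^k}{k!}t^{k-1}\Big)^d.$$

Let $\tau=512^2/D$. For $k\ge2$ we have $k\le2(k-1)$, so $\Delta\ge1$ gives $d(32\rho)^k\le\tau^{k-1}$. At $t=1/(s\tau)$, the displayed series is thus at most $\exp(s\sum_{k\ge2}1/k!)\le e^s$. Its coefficient of $t^b$ is consequently at most $e^s(s\tau)^b$.

There are at most $(en/s)^s$ sets of $s$ samples. When $e^2n\tau\le1/2$, we obtain
$$\begin{aligned}
\frac{\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu'})}{\delta^2}
&\le\sum_{\ell\le s\le n}\Big(\frac{e^2n}s\Big)^s(s\tau)^{s-1}+\sum_{1\le s\le n}\Big(\frac{e^2n}s\Big)^s\sum_{b\ge s}(s\tau)^b\\
&\le2e^2n(e^2n\tau)^{\ell-1}+4e^2n\tau .
\end{aligned}$$
This proves (a) for a large absolute constant $L$. $\square$

### B.3. Proof of part (b)

Constants in this subsection may depend on the profiles. Choose a distinguishing tree with $\ell$ vertices. Assign to each vertex its own fold of $N$ samples with the required label.

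Split each context into $\ell$ copies by adding $\zeta_t-\bar\zeta$, where $\zeta_1,\dots,\zeta_\ell$ are independent $N(0,\ell I)$ vectors. Given $\Xi$ and the $v_i$, the copies are independent, with the original mean and covariance $\ell I$.

Use a different copy on each edge incident to a vertex. Average the product of $q\langle x,x'\rangle/\Delta^2$ over the edges, across all choices of one sample per fold.

Given $\Xi$, the mean of this statistic is the tree moment plus $O(\|q\Xi^\top\Xi/d-I\|)$. This error is $O(d^{-1/2})$ in mean square.

For the variance, argue as in A.2. An edge shared by two tuples contributes $O(1+D)$, and any other edge contributes $O(1)$. Any $i$ vertices of a tree span at most $i-1$ edges, so the conditional variance is
$$O\Big(\sum_{i=1}^\ell\frac{(1+D)^{i-1}}{N^i}\Big).$$
This is small once $N$ is a large multiple of $(1+D)^{1-1/\ell}$. Threshold the statistic midway between the two tree moments and apply Chebyshev's inequality. $\square$

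## C. Minimax Lower Bounds

### C.1. Existence of $p'$ and proof for Lemma 5.1

Consider the map
$$(w_h,z_h)_{h=1}^{K-1}\mapsto\Big(\sum_hw_hz_h^k\Big)_{k=0}^{2K-3}.$$
Its Jacobian at $w_h=1/K$ is invertible. Indeed, a left null vector would give a nonzero polynomial of degree at most $2K-3$ with $K-1$ double roots.

By the inverse function theorem, we can reduce the zeroth moment by $\delta$ while keeping the others fixed. The weights and points move by $O(\delta)$. Adding mass $1/K+\delta$ at zero gives $p'$.

By (4), the label probabilities agree in the two environments. Moreover, each label-conditional law of $z$ is a linear combination of $p_{\mathcal S}$ and the point mass at zero, with the same coefficients in both environments. Thus corresponding conditional laws agree on all polynomials of degree at most $2K-3$.

Take a labelled tree with at most $2K-2$ vertices and root it at a centroid. Every non-root vertex then heads a subtree with at most $K-1$ vertices. The *message* of such a subtree is the expected product over its edges and its edge to the parent, as a function of the parent's $z$.

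We claim that a subtree with $k$ vertices sends a polynomial of degree at most $k$, which is the same in both environments. By induction, the product $f$ of its children's messages is common to both environments and has degree at most $k-1$. Its own message is
$$z\mapsto\big\langle v(z),\ \mathbb E[v(z')f(z')]\big\rangle,$$
where $z'$ has the conditional law of its top vertex. Consider each coordinate of $v$.

- For the coordinate $1-z$, and for $zQ_{i-1}(z)$ with $i\le k$, the integrand has degree at most $2k-1\le2K-3$. The coefficient is therefore common to both environments. These coordinates have degree at most $k$.
- For $zQ_{i-1}(z)$ with $i>k$, the integrand vanishes at zero. It integrates to zero under $p$ by orthogonality, since $\deg f<i-1$. Its degree is at most $2i-2\le2K-4$, so it also integrates to zero under $p'$.

This proves the claim. The product of the messages at the root has degree at most $2K-3$, so its expectation is the same in both environments. $\square$

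### C.2. Proof for Theorem 4.3

The upper bound is Theorem 3.6. For the lower bound we may assume $\kappa\le2$, since decreasing $\kappa$ shrinks the class.

**The parametric term.** Fix any admissible context laws. Compare Bernoulli rewards with constant means $1/2$ and $1/2+1/(8\sqrt n)$. Le Cam's two-point bound gives risk $\gtrsim1/n$. It remains to treat $n\le cD$, for a small constant $c$ of our choice.

**Admissibility.** The square matrix $(\sqrt{z_h}\,Q_i(z_h))_{i,h}$, with $h\ge1$, is orthogonal. Hence $4[v(z_0),\dots,v(z_{K-1})]$ is arbitrarily close to an orthogonal matrix when $z_1,\dots,z_{K-1}$ are close enough to $1$. Fix these points, and then a small $\delta_0\le1/K$. We can arrange that, in both environments and for every $\delta\le\delta_0$:

- this matrix has its singular values in $[\kappa^{-1/4},\kappa^{1/4}]$, so that $\|v\|\le1/2$;
- all source weights are at least $p_{\min}$.

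Generate contexts by (3), with $q=K$ and with $\Delta$ replaced by $4\sqrt{K\kappa}\,\Delta$. For $d\ge d_0$, the singular values of $\sqrt{K/d}\,\Xi$ lie in $[\kappa^{-1/4},\kappa^{1/4}]$ with probability at least $0.99$. On this event Assumption 2.1 holds.

**Indistinguishability.** The labels have the same law in both environments. Actions are generated from contexts by a known rule and do not affect rewards, so they carry no further information. The profiles are within Wasserstein distance $O(\delta)$. Conditioning on the labels, Lemma 5.1 and Theorem 4.2(a) bound the divergence of the full data by
$$O\big(\delta^2[\,n(n/D)^{2K-2}+1\,]\big).$$

Choose
$$\delta^2=c'\min\{1,\ n^{-1}(D/n)^{2K-2}\}$$
with $c'$ small. By Pinsker's inequality the total variation distance is at most $1/4$. Conditioning $\Xi$ on the admissibility event adds at most $0.02$.

**Separation.** For every policy and every $\Xi$, the two values differ by
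$$\frac12\Big(1-\frac1{1+K\delta}\Big)\ge\frac{K\delta}4.$$
Le Cam's bound, applied to the two priors, gives risk $\gtrsim\delta^2$. This is the claimed rate under Assumption 2.1.

Splitting each Gaussian context into two views cannot increase the divergence, and it produces environments satisfying Assumption 2.2. The same lower bound therefore holds there. $\square$

### C.3. Proof for Proposition 4.4

Use constant rewards, and draw the $m_h$ independently from $N(0,wI)$ with $w=\kappa\Delta^2/d$. By Chebyshev's inequality, Assumption 2.1 holds with probability $1-O(1/d)$.

Suppose that $n_h\le2n$ training samples have intent $h$. The posterior of $m_h$ is Gaussian with covariance $w_hI$, where $w_h=w/(1+n_hw)$. The expected divergence of the predictive law of a fresh intent-$h$ context from $N(0,(1+w)I)$ is
$$\frac d2\log\frac{1+w}{1+w_h}\le\frac d2\,n_hw^2\le\frac{\kappa^2n}D.$$

The reference law does not depend on $h$, so under it every classifier has accuracy $1/K$. Pinsker's inequality bounds the prior-averaged accuracy by $1/K+O(\sqrt{n/D})$. Conditioning on admissibility changes this by $O(1/d)$, which is absorbed because $D\le d$. Some admissible environment therefore satisfies the bound. $\square$
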